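\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,top=2.5cm,bottom=2.5cm,right=3cm]{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\def\ve{\varepsilon}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Ec{{\mathcal E}}
\def\Fc{{\mathcal F}}
\def\Nc{{\mathcal N}}
\def\Wc{{\mathcal W}}
\def\ab{{\mathbf a}}
\def\ub{{\mathbf u}}
\def\rb{{\mathbf r}}
\def\wb{{\mathbf w}}
\def\fP{{\mathbf P}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A direct proof for the Gaussian Kyle model]
{A direct proof of equilibrium in the Gaussian Kyle model with imperfect information and risk aversion}
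\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the existence theorem of Chhaibi, Ekren and Noh for a Gaussian Kyle model whose informed trader is risk averse and has a noisy signal. It rests on one It\^o identity and one covariance computation, without optimal transport or filtering equations. The theorem as printed needs a restriction on the parameters: we prove it under an explicit inequality and show that this inequality is necessary. When its Novikov admissibility condition is relaxed to a martingale condition, the proof applies whenever their strategy is defined, and a scalar strategy gives an equilibrium for all parameters.
\end{abstract}

\maketitle

\hrule
\tableofcontents
\hrule

\section{Introduction}

How private information enters prices, and what this does to liquidity, is a basic question of market microstructure. In the model of Kyle \cite{kyle}, put in general continuous-time form by Back \cite{back}, an informed trader hides her orders among those of noise traders, and a market maker prices the asset from the aggregate flow. An informed trader with exponential utility who knows the value of the asset is treated in \cite{hs,baruch,cho} for Gaussian values and in \cite{be23,be24} beyond them.

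If she only has a noisy signal $\Xi$ of the value, her final position is risky, and her marginal valuation falls as she buys. Chhaibi, Ekren and Noh \cite{cen} studied this situation under Gaussian assumptions. Their main theorem \cite[Theorem 3.4]{cen} exhibits an equilibrium in which the trading rate is linear in a two-dimensional filtering error. Their proof, the only one we know, builds on \cite{bcel,cenv}. An optimal transport problem under an auxiliary measure $\Q$ gives a terminal target. To show that the target is reached, they solve filtering problems under both $\P$ and $\Q$, expand the inverse of a degenerating covariance matrix $\Sigma_t$, and compute the limit of a singular flow that links the two filters.

In this paper, we replace these steps by one observation. For \emph{every} strategy and at \emph{every} time, a fixed linear combination of the two coordinates of the candidate filtering error equals the gap $D_t$ between the trader's marginal valuation and the price. A covariance computation under $\P$ then shows that the order flow is Brownian, identifies the conditional law, and gives $\E[D_T^2]=0$. The equality $D_T=0$ yields both the rationality of the price and, after completing a square, the optimality of the strategy.

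The theorem of \cite{cen} is stated for all parameters, and in that generality it is false. The matrix $\Sigma_t$, which the strategy inverts, can be singular before maturity. The strategy can also violate the Novikov condition that defines admissibility in \cite{cen}, a condition which is not checked there. We prove that the printed statement holds, with all of its conclusions, if and only if the explicit inequality \eqref{eq:range} is satisfied. With a martingale admissibility condition, which allows more competing strategies, all the conclusions hold whenever $\Sigma_t$ is invertible before maturity. In that wider class the same argument gives an equilibrium for all parameters, with the same pricing rule and a trading rate proportional to $D_t$.

Several ingredients are borrowed. The candidate equilibrium is that of \cite{cen}, and so is the change of measure in Proposition \ref{p:verif}. That proposition is a direct quadratic version of Step 3 in the proof of \cite[Proposition 4.1]{cen}, with diffusive strategies handled as in \cite{back,be23}. The martingale admissibility condition is modeled on \cite[Definition 2.2]{be23}. Lemma \ref{lem:bridge} is the orthogonality principle behind the Kalman--Bucy filter, used with a prescribed gain. Linear drifts that keep the order flow Brownian are studied in \cite{bp,fwy}, and a risk-neutral linear-quadratic model in \cite{cenv}. Obtaining the terminal condition from a vanishing variance goes back to \cite{kyle}; see also the proof of \cite[Theorem 4.1]{ckl}.

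Section \ref{s.model} recalls the model and Section \ref{s.main} states the results. Sections \ref{s.verif} and \ref{s.bridge} contain the two tools. The existence proof is completed in Sections \ref{s.prooflemma} and \ref{s.proofmain}, and the remainder of Section \ref{s.proofs} concerns the range of parameters.

\subsection{Notations}
Vectors are columns and $e_1=(1,0)^\top$. For a continuous local martingale $U$ with $U_0=0$, we write $\Ec(U)=\exp(U-\frac12\langle U\rangle)$. The augmented filtration of a process $Y$ is $\Fc^Y$. Expectations without a superscript are taken under $\P$.

\section{Model}\label{s.model}

We work in the setting of \cite[Section 2]{cen}. Fix $T,\sigma,\gamma>0$. Let $B$ be a Brownian motion and let
$$\Xi\sim\Nc(m_\Xi,\sigma_\Xi^2),\qquad \beta\sim\Nc(m_\beta,\sigma_\beta^2),\qquad G\sim\Nc(0,\ve),$$
where $\sigma_\Xi,\sigma_\beta>0$, $\ve\geq0$, and $B,\Xi,\beta,G$ are independent. The asset pays $V_f=\Xi-G$ at time $T$. The informed trader has risk aversion $\gamma$ and initial position $\beta$. Her information $\Fc$ is the augmented filtration generated by $(B,\Xi,\beta)$. Her cumulative orders are $X$, those of the noise traders are $Z=\sigma B$, and the market maker sees $Y=X+Z$. We abbreviate
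$$\kappa=\ve\gamma,\qquad c=\gamma\sigma^2,\qquad S_t=\sigma^2t+\sigma_\beta^2 .$$

\subsection{Statement of the problem}
A \emph{pricing rule} is a non-anticipative map $\fP$ from continuous $\Fc$-semimartingales to continuous $\Fc$-semimartingales such that $\fP(Y)$ is always an $\Fc^Y$-semimartingale. A \emph{strategy} is a continuous $\Fc$-semimartingale $X$ with $X_0=0$. It produces the price $P=\fP(X+Z)$ and the wealth
$$\Wc_T(X)=(X_T+\beta)V_f-\int_0^TP_t\,dX_t-\langle X,P\rangle_T .$$

\begin{definition}\label{def:adm}
A strategy is \emph{admissible} if $M=\Ec(-\gamma\int P\,dZ)$ is a martingale on $[0,T]$. It is \emph{Novikov admissible} if
\begin{equation}\label{eq:novikov}
\E\Big[\exp\Big(\frac{\gamma^2\sigma^2}{2}\int_0^TP_t^2\,dt\Big)\Big]<\infty .
\end{equation}
\end{definition}

\begin{definition}\label{def:eq}
A pricing rule $\fP$ and an admissible strategy $X$ form an \emph{equilibrium} if
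\begin{enumerate}
\item $X$ maximizes $\E[-e^{-\gamma\Wc_T(\cdot)}\,|\,\Fc_0]$ among admissible strategies;
\item $\fP_t(X+Z)=\E[V_f-\kappa(X_T+\beta)\,|\,\Fc_t^{X+Z}]$ for $t\in[0,T]$.
\end{enumerate}
\end{definition}

The definition in \cite{cen} is the same with ``Novikov admissible'' in place of ``admissible''. By Novikov's criterion, \eqref{eq:novikov} implies admissibility. An equilibrium in our sense is therefore an equilibrium in the sense of \cite{cen} if and only if its strategy satisfies \eqref{eq:novikov}.

\section{Main result}\label{s.main}

\subsection{Construction of an equilibrium}
We first recall the coefficients of \cite[Section 3.1]{cen}. Put
$$\sigma_e^2=\sigma_\Xi^2+\kappa^2S_T,\qquad \ub=\begin{pmatrix}\kappa S_T\\ \sigma_\Xi^2\end{pmatrix},\qquad \wb=\begin{pmatrix}\kappa\\1\end{pmatrix},\qquad \Phi(x)=x-\frac{\wb^\top x}{\sigma_e^2}\ub ,$$
and note that $\wb^\top\ub=\sigma_e^2$. Let $\Lambda\in(0,\frac1{cT})$ solve
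\begin{equation}\label{eq:Lambda}
\frac{\sigma^2T\Lambda^2}{1-cT\Lambda}-2\ve\log(1-cT\Lambda)=\sigma_\Xi^2+\kappa^2\sigma_\beta^2 .
\end{equation}
The left side increases from $0$ to $\infty$ on this interval, so there is exactly one root. With $v=\sigma_e/(\Lambda+\kappa)$, set
\begin{gather*}
p_t=\frac1{\Lambda^{-1}-c(T-t)},\qquad
k_t=\frac{1-\frac{v\kappa}{\sigma_e}c\Lambda(T-t)}{1-c\Lambda(T-t)}=\frac v{\sigma_e}(p_t+\kappa),\\
\rb_t=\frac{k_t}{\sigma_ev}\ub=\frac{p_t+\kappa}{\sigma_e^2}\ub,\qquad
\Sigma_t=\begin{bmatrix}S_t&0\\0&\sigma_\Xi^2\end{bmatrix}-\sigma^2\int_0^t\rb_s\rb_s^\top ds .
\end{gather*}
Finally, set
\begin{gather*}
q_t=\frac{p_t}{\Lambda}\Big(m_\Xi-\kappa m_\beta-\frac{\sigma_e}vm\Big),\\
b_t=-m+\int_t^Tcq_s\Big(k_s-\frac{v\kappa}{\sigma_e}\Big)ds,\qquad
\ab_t=\begin{pmatrix}-m_\beta\\m_\Xi\end{pmatrix}+\frac{b_t}{\sigma_ev}\ub ,
\end{gather*}
where $m$ solves the linear equation $m=q_T(k_0-1)/\Lambda$. The solution is unique because $k_0\geq1$.

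For a continuous semimartingale $Y$, define $\chi=\chi(Y)$ and $P=\fP^*(Y)$ by the linear integral equation
\begin{equation}\label{eq:rule}
\chi_t=Y_t+c\int_0^tP_s\,ds,\qquad P_t=p_t\chi_t+q_t .
\end{equation}
When $Y=X+Z$ for a strategy $X$, we also put
\begin{equation}\label{eq:mu}
Z^\Q_t=Z_t+c\int_0^tP_s\,ds,\qquad
\mu_t=\ab_t+\rb_t\chi_t+c\int_0^tP_s\,\Phi(e_1-\rb_s)\,ds ,
\end{equation}
and we define the \emph{valuation gap}
$$D_t=\Xi-\kappa(X_t+\beta)-P_t .$$
The following lemma, proved in Section \ref{s.prooflemma}, eliminates $v,k,m,b,\ab$ and $\Phi$ from the problem.

\begin{lemma}\label{lem:alg}
The function $K_t=\sigma^2\int_0^t(p_s+\kappa)^2ds$ satisfies $K_T=\sigma_e^2$. The map $\fP^*$ is a pricing rule. For every strategy $X$, with $N=(m_\beta-\beta,\,\Xi-m_\Xi)^\top$,
\begin{gather}
P_t=m_\Xi-\kappa m_\beta+\int_0^tp_s\,dY_s,\label{eq:price}\\
R_t:=(Z_t^\Q-\beta,\Xi)^\top-\mu_t=N+e_1Z_t-\int_0^t\rb_s\,dY_s,\label{eq:R}\\
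\wb^\top R_t=\wb^\top N+\kappa Z_t-\int_0^t(p_s+\kappa)\,dY_s=D_t .\label{eq:gap}
\end{gather}
\end{lemma}

We can now state the existence theorem. Its only hypothesis is that the coefficients of the system are defined.

\begin{thm}[Existence of Equilibrium]\label{thm:main}
Suppose that $\Sigma_t$ is invertible for all $t<T$. Then the system
\begin{equation}\label{eq:system}
\begin{aligned}
\chi_t^*&=\int_0^t\big[c(p_s\chi_s^*+q_s)+\theta_s^*\big]ds+Z_t,\qquad
Z_t^\Q=\int_0^tc(p_s\chi_s^*+q_s)\,ds+Z_t,\\
\theta_t^*&=\sigma^2(\rb_t-e_1)^\top\Sigma_t^{-1}\big((Z_t^\Q-\beta,\Xi)^\top-\mu_t\big),
\end{aligned}
\end{equation}
where $\mu$ is given by \eqref{eq:mu} with $\chi=\chi^*$ and $P=p\chi^*+q$, has a unique continuous adapted solution $(\chi^*,Z^\Q)$ on $[0,T]$. The process $X_t^*=\int_0^t\theta_s^*ds$ is a strategy, and $(X^*,\fP^*)$ is an equilibrium in the sense of Definition \ref{def:eq}. With $Y=X^*+Z$, we have
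$$\E[\theta_t^*\,|\,\Fc_t^Y]=0\qquad\text{for }t<T,$$
and for $t\leq T$ the law of $(Z_t^\Q-\beta,\Xi)^\top$ given $\Fc_t^Y$ is $\Nc(\mu_t,\Sigma_t)$.
\end{thm}

\subsection{Range of validity}
Define
$$L=\log\frac{p_0}\Lambda=-\log(1-cT\Lambda),\qquad L_*=\frac{2\pi}{3\sqrt3}=1.209\ldots$$
The left side of \eqref{eq:Lambda} equals $4\sinh^2(L/2)/(\gamma^2\sigma^2T)+2\ve L$. Hence $L<L_*$ is equivalent to
\begin{equation}\label{eq:range}
\sigma_\Xi^2+\ve^2\gamma^2\sigma_\beta^2<\frac{4\sinh^2(L_*/2)}{\gamma^2\sigma^2T}+2\ve L_* .
\end{equation}

\begin{thm}[Range of Validity]\label{thm:range}
\leavevmode
\begin{enumerate}
\item If $L\leq\log\frac72$, and in particular if $L<L_*$, then $\Sigma_t$ is invertible for all $t<T$.
\item If $\Sigma_t$ is invertible for all $t<T$, then $X^*$ is Novikov admissible if and only if $L<L_*$.
\item For some positive parameters, $\det\Sigma_t$ changes sign on $[0,T)$.
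\end{enumerate}
Consequently, \cite[Theorem 3.4]{cen} holds with the definitions of that paper if and only if \eqref{eq:range} holds.
\end{thm}

The failure in (3), which contradicts \cite[Lemma 3.3]{cen}, comes from the choice of strategy and can be avoided.

\begin{thm}[A Scalar Equilibrium]\label{thm:scalar}
For all parameters, there is a unique strategy $X$ which, under the pricing rule $\fP^*$, satisfies
\begin{equation}\label{eq:scalar}
dX_t=\frac{p_t\,D_t}{\int_t^T(p_s^2+2\kappa p_s)\,ds}\,dt,\qquad t<T .
\end{equation}
The pair $(X,\fP^*)$ is an equilibrium in the sense of Definition \ref{def:eq}, and $\E[\frac{dX_t}{dt}\,|\,\Fc^Y_t]=0$ for $t<T$. This strategy is Novikov admissible if and only if $L<L_*$.
\end{thm}

\begin{rmk}
For $\ve=0$, the rate in \eqref{eq:scalar} is $(\Xi-P_t)/(\Lambda(T-t))$, as in \cite{baruch,cho}.
\end{rmk}

\section{Sufficient conditions for an equilibrium}\label{s.verif}

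We use Novikov's criterion in its piecewise form \cite[Corollary 3.5.14]{ks}. If $W$ is a Brownian motion, $h$ is continuous and adapted, and $\E\exp(\frac12\int_Ih_t^2dt)<\infty$ for each interval $I$ of a finite partition of $[0,T]$, then $\Ec(\int h\,dW)$ is a martingale. Jensen's inequality gives $\exp(\frac12\int_Ih_t^2dt)\leq|I|^{-1}\int_Ie^{|I|h_t^2/2}dt$. Taking a fine partition, we obtain the familiar consequence:
\begin{equation}\label{eq:gaussmart}
\text{if each $h_t$ is Gaussian and $\sup_t\E[h_t^2]<\infty$, then $\Ec(\textstyle\int h\,dW)$ is a martingale.}
\end{equation}

\begin{proposition}\label{p:verif}
Let $X$ be an absolutely continuous strategy. Suppose that $(X+Z)/\sigma$ is a Brownian motion in its own filtration and that $D_T=0$. Then $(X,\fP^*)$ is an equilibrium, with finite conditional expected utility.
\end{proposition}

\begin{proof}
{\it Step 1: Admissibility and rationality.}
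By \eqref{eq:price}, $P$ is a Gaussian $\Fc^Y$-martingale. So $X$ is admissible by \eqref{eq:gaussmart}. Since $P_T=\Xi-\kappa(X_T+\beta)$ and $G$ is centered and independent of $\Fc_T$, condition (2) of Definition \ref{def:eq} holds.

\medskip
{\it Step 2: Optimality.}
Let $X$ now be any admissible strategy. Since $dP=p\,dY$ and $(1/p)'=c$,
$$d\Big(\frac{P^2}{2p}\Big)=P\,dY+\frac c2P^2dt+\frac p2\,d\langle Y\rangle,\qquad
d\langle X,P\rangle=\frac p2\big(d\langle Y\rangle+d\langle X\rangle-\sigma^2dt\big).$$
Write $x=X_T+\beta$ and let $\alpha=\frac{P_0^2}{2p_0}+\frac{\sigma^2}2\int_0^Tp_t\,dt$, a constant. Then
\begin{equation}\label{eq:wealth}
\Wc_T(X)=\alpha+xV_f-\frac{P_T^2}{2\Lambda}-\frac12\int_0^Tp\,d\langle X\rangle+\int_0^TP\,dZ+\frac c2\int_0^TP^2dt .
\end{equation}
The last two terms add up to $-\gamma^{-1}\log M_T$. By \eqref{eq:rule}, $P_T=\Lambda(x+\zeta)$ with $\zeta=Z_T^\Q-\beta+q_T/\Lambda$. Thus $D_T=\Xi-\Lambda\zeta-(\Lambda+\kappa)x$, and completing the square in $x$ gives
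$$x\Xi-\frac\kappa2x^2-\frac{P_T^2}{2\Lambda}=H-\frac{D_T^2}{2(\Lambda+\kappa)},\qquad
H:=\frac{(\Xi-\Lambda\zeta)^2}{2(\Lambda+\kappa)}-\frac\Lambda2\zeta^2 .$$
Let $d\Q=M_T\,d\P$. Since $\E[e^{\gamma xG}|\Fc_T]=e^{\gamma\kappa x^2/2}$, we obtain
\begin{align*}
\E\big[e^{-\gamma\Wc_T(X)}\,\big|\,\Fc_0\big]
&=\E^\Q\Big[\exp\Big(-\gamma(\alpha+H)+\frac{\gamma D_T^2}{2(\Lambda+\kappa)}+\frac\gamma2\int_0^Tp\,d\langle X\rangle\Big)\,\Big|\,\Fc_0\Big]\\
&\geq\E^\Q\big[e^{-\gamma(\alpha+H)}\,\big|\,\Fc_0\big].
\end{align*}
By Girsanov's theorem, $Z^\Q/\sigma$ is a $(\Q,\Fc)$-Brownian motion. As $H$ is a fixed function of $(\Xi,\beta,Z_T^\Q)$, the lower bound does not depend on $X$. It is finite because $-H\leq\Lambda\zeta^2/2$ and $\gamma\Lambda\sigma^2T<1$. It is attained when $D_T=0$ and $\langle X\rangle=0$.
\end{proof}

\begin{rmk}
The risk-neutral case $\gamma=0$ needs no separate argument. There $c=\kappa=0$, $Z^\Q=Z$, and $\Sigma_t$ is diagonal with entries $S_t$ and $\sigma_\Xi^2(1-t/T)$. In Step 2 one takes the conditional expectation of \eqref{eq:wealth} itself, over strategies with $\E\int_0^TP_t^2dt<\infty$.
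\end{rmk}

\section{Gaussian bridges}\label{s.bridge}

The next lemma produces strategies with a Brownian order flow. We shall apply it with $d=2$ and with $d=1$.

\begin{lemma}\label{lem:bridge}
Let $R_0\sim\Nc(0,C_0)$ be an $\Fc_0$-measurable vector in $\R^d$. Let $e\in\R^d$, let $r:[0,T]\to\R^d$ be continuous, and put
$$C_t=C_0+\sigma^2\int_0^t(ee^\top-r_sr_s^\top)\,ds .$$
Assume that $\det C_t\geq\delta(T-t)$ on $[0,T)$ for some $\delta>0$, and let $g_t=\sigma^2C_t^{-1}(r_t-e)$. Then the equations
\begin{equation}\label{eq:bridge}
X_t=\int_0^t\theta_s\,ds,\qquad \theta_t=g_t^\top R_t,\qquad R_t=R_0+eZ_t-\int_0^tr_s\,dY_s,
\end{equation}
where $Y=X+Z$, have a unique solution on $[0,T)$. It satisfies $\E\int_0^T|\theta_t|dt<\infty$, so $X,Y,R$ extend continuously to $[0,T]$. Moreover:
\begin{enumerate}
\item for $t\leq T$, the vector $R_t$ has law $\Nc(0,C_t)$ and is independent of $\Fc_t^Y$;
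\item $\E[\theta_t|\Fc_t^Y]=0$ for $t<T$, and $Y/\sigma$ is an $\Fc^Y$-Brownian motion.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[0,T)$, \eqref{eq:bridge} amounts to the linear equation
$$dR_t=-r_tg_t^\top R_t\,dt-(r_t-e)\,dZ_t$$
with continuous deterministic coefficients. It has a unique solution, and $(R,Y)$ is a centered Gaussian process. By It\^o's formula, $V_t=\E[R_tR_t^\top]$ solves
$$V'=-rg^\top V-Vgr^\top+\sigma^2(r-e)(r-e)^\top,\qquad V_0=C_0 .$$
Since $Cg=\sigma^2(r-e)$, the right side at $V=C$ equals $\sigma^2(ee^\top-rr^\top)=C'$. Hence $V=C$. Likewise, for fixed $s<T$, the vector $h_t=\E[R_tY_{t\wedge s}]$ solves
$$h'=-rg^\top h+\mathbf 1_{\{t<s\}}\big(Cg-\sigma^2(r-e)\big)=-rg^\top h,\qquad h_0=0 .$$
Hence $h=0$. By joint Gaussianity, this proves (1) for $t<T$.

By Cramer's rule,
$$\E[\theta_t^2]=\sigma^4(r_t-e)^\top C_t^{-1}(r_t-e)=O\big((T-t)^{-1}\big).$$
So $\E|\theta_t|=O((T-t)^{-1/2})$ is integrable. Letting $t\uparrow T$ shows that $R_T\sim\Nc(0,C_T)$ is independent of $\Fc_s^Y$ for each $s<T$, hence of $\Fc_T^Y$.

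Finally, (1) gives $\E[\theta_t|\Fc_s^Y]=0$ for $s\leq t<T$. As $Z$ is an $\Fc$-martingale, $Y$ is a continuous $\Fc^Y$-martingale with $\langle Y\rangle_t=\sigma^2t$. L\'evy's characterization gives (2).
\end{proof}

\section{Proofs}\label{s.proofs}

\subsection{Proof of Lemma \ref{lem:alg}}\label{s.prooflemma}
We have $p'=-cp^2$, $q'=-cpq$, and
\begin{equation}\label{eq:intp}
\int_0^Tp_t^2\,dt=Tp_0\Lambda,\qquad c\int_0^Tp_t\,dt=L .
\end{equation}
So the left side of \eqref{eq:Lambda} is $\sigma^2\int_0^T(p_t^2+2\kappa p_t)dt$. Adding $\sigma^2\kappa^2T$ to both sides gives $K_T=\sigma_e^2$.

Differentiating \eqref{eq:rule} gives $dP=-cpP\,dt+p\,d\chi=p\,dY$. The map $\fP^*$ is non-anticipative, and $\fP^*(Y)$ is an $\Fc$-semimartingale adapted to $\Fc^Y$. It is thus an $\Fc^Y$-semimartingale, by Stricker's theorem \cite[Theorem II.4]{protter}.

Since $k_0-1=\frac v{\sigma_e}(p_0-\Lambda)$, the equation for $m$ reads $\frac{\sigma_e}vm=q_0-q_T$. By the definition of $q_T$, this means $q_0=m_\Xi-\kappa m_\beta$, which proves \eqref{eq:price}.

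The integrand in $b_t$ is $-\frac v{\sigma_e}q_s'$, so $b_t=\frac v{\sigma_e}(q_t-q_0)$. Also $\Phi(e_1-\rb_s)=e_1-\kappa\ub/\sigma_e^2$, because $\Phi(\ub)=0$. Substituting these expressions and $c\int_0^tP_sds=Z_t^\Q-Z_t=\chi_t-Y_t$ in \eqref{eq:mu}, we find
$$\mu_t=\begin{pmatrix}-m_\beta\\m_\Xi\end{pmatrix}+(Z_t^\Q-Z_t)e_1+\big(P_t-q_0+\kappa Y_t\big)\frac{\ub}{\sigma_e^2}.$$
The last term is $\int_0^t\rb_s\,dY_s$, which proves \eqref{eq:R}. Multiplying by $\wb^\top$ and using \eqref{eq:price} gives \eqref{eq:gap}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{s.proofmain}
\leavevmode

\medskip
\textbf{Step 1: The determinant.}
We have $\Sigma_t=\operatorname{diag}(S_t,\sigma_\Xi^2)-K_t\ub\ub^\top/\sigma_e^4$. Using $\sigma_e^2=K_T$ and $\sigma_\Xi^2=K_T-\kappa^2S_T$, we get
\begin{equation}\label{eq:det}
\begin{aligned}
\Delta_t:=\frac{\sigma_e^4}{\sigma_\Xi^2}\det\Sigma_t
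&=\sigma_e^4S_t-K_t(\kappa^2S_T^2+\sigma_\Xi^2S_t)\\
&=K_TS_t(K_T-K_t)-\kappa^2S_TK_t(S_T-S_t).
\end{aligned}
\end{equation}
The continuous function $\Delta_t/(T-t)$ is positive at $0$ and has no zero on $[0,T)$. As $t\uparrow T$, it tends to $\sigma^2K_TS_T((\Lambda+\kappa)^2-\kappa^2)>0$. It is therefore bounded below by a positive constant, and Lemma \ref{lem:bridge} applies with
$$d=2,\qquad R_0=N,\qquad e=e_1,\qquad r=\rb,\qquad C=\Sigma .$$

\medskip
\textbf{Step 2: The system and the conditional law.}
The first equation of \eqref{eq:system} says that $\chi^*=\chi(X^*+Z)$. By \eqref{eq:R}, used on compact subintervals of $[0,T)$, the system is then the same as \eqref{eq:bridge} for $X^*$. Lemma \ref{lem:bridge} gives existence and uniqueness on $[0,T]$, the absolute continuity of $X^*$, and $\E[\theta_t^*|\Fc_t^Y]=0$. It also gives the conditional law, since $(Z_t^\Q-\beta,\Xi)^\top=\mu_t+R_t$ and $\mu_t$ is $\Fc_t^Y$-measurable.

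\medskip
\textbf{Step 3: The equilibrium.}
By \eqref{eq:gap},
$$\E[D_T^2]=\wb^\top\Sigma_T\wb=\sigma_e^2-K_T=0 .$$
Since $Y/\sigma$ is an $\Fc^Y$-Brownian motion, Proposition \ref{p:verif} concludes the proof. \qed

\subsection{Proof of Theorem \ref{thm:range}}\label{s.proofrange}
(1): Note that $L_*<\frac54<\log\frac72$. Fix $t\in(0,T)$, and let $A$, $A_-$, $A_+$ be the averages of $f=(p+\kappa)^2$ over $[0,T]$, $[0,t]$, $[t,T]$. By \eqref{eq:det},
$$\Delta_t=\sigma^4(T-t)\big(TS_t\,AA_+-\kappa^2\,tS_T\,A_-\big).$$
As $TS_t\geq tS_T$, it suffices to show that $AA_+>\kappa^2A_-$.

The inequality $e^L-1\leq2L$ holds at both ends of $[0,\log\frac72]$, hence on this interval by convexity. By \eqref{eq:intp}, the average of $p$ over $[0,T]$ is $p_0L/(e^L-1)\geq p_0/2$, so
$$A-\kappa^2\geq p_0(\kappa+\Lambda).$$
The function $f$ is decreasing and convex. Therefore $A_+\geq(\kappa+\Lambda)^2$ and
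\begin{align*}
A_--A_+&=\int_0^1\big[f(st)-f(st+(1-s)T)\big]ds\leq\int_0^1\big[f(0)-f((1-s)T)\big]ds\\
&=f(0)-A\leq p_0(\kappa+p_0-\Lambda)\leq p_0(\kappa+3\Lambda).
\end{align*}
It follows that
$$AA_+-\kappa^2A_-=(A-\kappa^2)A_+-\kappa^2(A_--A_+)\geq p_0\big[(\kappa+\Lambda)^3-\kappa^2(\kappa+3\Lambda)\big]>0 .$$

\medskip
(2): We use only \eqref{eq:price} and the fact that $Y/\sigma$ is a Brownian motion. The expectation in \eqref{eq:novikov} can then be computed by the classical method of Cameron and Martin \cite{cm}. The function
$$\phi(s)=\frac{\sqrt3}2\tan\Big(\frac{\sqrt3}2s+\frac\pi6\Big)-\frac12,\qquad 0\leq s<L_*,$$
is nonnegative and satisfies $\phi(0)=0$, $\phi'=1+\phi+\phi^2$ and $\int_0^{L_*}\phi=\infty$. Let $L_t=c\int_0^tp_sds$, which increases from $0$ to $L$. Fix $\tau\leq T$ with $L_\tau<L_*$ and put $\psi_t=\phi(L_\tau-L_t)$ for $t\leq\tau$. Then $\psi_\tau=0$ and $(\psi/p)'=-c(1+\psi^2)$, so
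$$d\Big(\frac{\gamma\psi P^2}{2p}\Big)=\gamma\psi P\,dY-\frac{\gamma^2\sigma^2}2(1+\psi^2)P^2dt+\frac\psi2\,dL_t .$$
Integrate over $[0,\tau]$ and exponentiate. Since $\Ec(\gamma\int\psi P\,dY)$ is an $\Fc^Y$-martingale by \eqref{eq:gaussmart},
$$\E\Big[\exp\Big(\frac{\gamma^2\sigma^2}2\int_0^\tau P_t^2dt\Big)\Big]
=\exp\Big(\frac{\gamma P_0^2}{2p_0}\phi(L_\tau)+\frac12\int_0^{L_\tau}\phi(s)\,ds\Big).$$
If $L<L_*$, take $\tau=T$ to get \eqref{eq:novikov}. If $L\geq L_*$, let $L_\tau\uparrow L_*$. The right side tends to infinity, so \eqref{eq:novikov} fails.

\medskip
(3): Take
$$\gamma=\sigma=T=1,\qquad \ve=10,\qquad \sigma_\beta^2=\tfrac1{100},\qquad \sigma_\Xi^2=\tfrac{209}{16}+80\log2 .$$
Then $\Lambda=\frac{15}{16}$ solves \eqref{eq:Lambda}, and $p_t=(t+\frac1{15})^{-1}$. Hence
$$K_{1/5}=\tfrac{125}4+40\log2>58,\qquad K_1=\tfrac{1825}{16}+80\log2<170 .$$
By \eqref{eq:det}, $\Delta_{1/5}<170\cdot0.21\cdot112-101\cdot58\cdot0.8<0$, whereas $\Delta_0>0$.

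\medskip
For the last assertion, suppose first that $L<L_*$. Then (1), (2) and Theorem \ref{thm:main} give every conclusion of \cite[Theorem 3.4]{cen}. If $L\geq L_*$, then either the system \eqref{eq:system} is not defined, or by (2) its strategy is not admissible in the sense of \cite{cen}. \qed

\subsection{Proof of Theorem \ref{thm:scalar}}
Apply Lemma \ref{lem:bridge} with $d=1$, $R_0=\wb^\top N$, $e=\kappa$ and $r=p+\kappa$. Since $K_T=\sigma_e^2$,
$$C_t=\sigma_\Xi^2+\kappa^2S_t-K_t=\sigma^2\int_t^T(p_s^2+2\kappa p_s)\,ds\geq\sigma^2\Lambda^2(T-t),$$
so the hypothesis of the lemma holds. By \eqref{eq:gap}, the process $R$ of the lemma is $D$, and \eqref{eq:bridge} is \eqref{eq:scalar}. As $C_T=0$, we have $D_T=0$, and Proposition \ref{p:verif} applies. The proof of Theorem \ref{thm:range}(2) gives the last claim without change. \qed

\end{document}
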